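# Network Flow or Universal: A Dichotomy for Linearizations of Grammar Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parse trees of a context-free grammar constraint over $n$ variables span a polytope with a linear description of cubic size. For regular constraints the corresponding description is a network flow, which stays integral when it is scaled to several employees and variables are fixed to integers. We determine which grammars admit such a description of polynomial size. We consider all integer systems in which parse trees lift to integer points and the original variables are nonnegative integer combinations of slacks. These include all totally dual integral systems with an integer projection. Let the grammar be reduced and in Chomsky Normal Form. If no non-terminal derives two copies of itself, a polynomial network flow description exists. Otherwise, for some $c>0$ and infinitely many $n$, every such system of size at most $n^{c\log n}$ is *universal*: scaling it and fixing slacks yields, in projection, any set partitioning polytope with at most $n^c$ nonzero coefficients, together with its integer points. The threshold is tight, since network flows of size $n^{O(\log n)}$ always exist. The same lower bound holds for the convex hull of the words of a fixed bracket language.

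**Keywords:** grammar constraints, extended formulations, total unimodularity, universality

## 1 Introduction

A global constraint is rarely linearized for its own sake. The linear model is copied, summed over identical resources, and restricted by bounds and branching decisions. For the regular constraint these operations are harmless, because its linearization is a network flow [4, 8]. For the context-free grammar constraint, Pesant, Quimper, Rousseau, and Sellmann [15] proved that the model of [4] has only integer corners, with the aim of obtaining tight relaxations inside larger models. Their proof depends on the right-hand side of the system. This leaves open whether some other compact model is integral because of its matrix, as flows are.

We answer this question for every grammar and for the broad class of integer models in Definition 3. Either the parse tree polytope has a polynomial network flow model, or, for infinitely many $n$, every model of size at most $n^{c\log n}$ contains all set partitioning problems with up to $n^c$ nonzero coefficients. A simple property of the grammar decides which case occurs. In the second case the matrix cannot be totally unimodular, cannot have bounded subdeterminants, and cannot guarantee bounded denominators.

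The closest earlier results concern path models. In [8], Fiorini and Pashkovich bound the size of uncapacitated flow formulations. They ask for bounds on capacitated ones and for separations between modeling tools such as flows and polymatroid intersection. In [13], Hrubeš and Yehudayoff use labelings of a tree to separate monotone arithmetic circuits from monotone branching programs by $n^{\Theta(\log n)}$. We use a hard instance of the same kind. Both arguments cut a path at a suitable node, and a general linear system has no path to cut. The bounds for richer models in [3, 12] are derived from large extension complexity, so they do not apply to a polytope with a cubic description.

## 2 Basic Concepts

We use standard facts on total unimodularity and total dual integrality (TDI), which can be found in [16]. Logarithms are binary, and $[K]=\{1,\dots,K\}$.

**Definition 1 (Expansive Grammars).** A grammar $G=(\Sigma,N,P,S_0)$ is in *Chomsky Normal Form* if its productions have the form $X\to YZ$ or $X\to a$. It is *reduced* if every non-terminal occurs in the parse tree of some word. It is *expansive* if some non-terminal $X$ derives a string with two occurrences of $X$.

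Grammars are fixed, reduced, and in Chomsky Normal Form unless stated otherwise. Constants may depend on $G$. Expansiveness is a reachability test: it holds exactly when, for some production $X\to YZ$, both $Y$ and $Z$ derive strings containing $X$.

### 2.1 Grammar Polytopes

We number the *cut points* of a word of length $n$ by $0,\dots,n$. An *Or-node* $(X,i,j)$ is a non-terminal with a span $i<j$. An *And-node* expands it, either by $X\to YZ$ and a split point $k$ into the children $(Y,i,k)$ and $(Z,k,j)$, or by $X\to a$ if $j=i+1$.

**Definition 2 (Grammar Polytopes).** $\mathrm{Parse}_n(G)$ is the convex hull of the And-node incidence vectors of the parse trees of words of length $n$. $\mathrm{Word}_n(G)$ is the convex hull of these words, with one 0/1 coordinate for each position and letter.

**Theorem 1 ([15]; see also [14]).** *$\mathrm{Parse}_n(G)$ consists of the nonnegative vectors in which the And-nodes expanding the root sum to one, and those expanding any other Or-node have the same sum as those having it as a child.*

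*Example 1.* The grammar $S\to SS\mid a$ is expansive. Its parse trees are the bracketings of a product of $n$ factors. The grammar $G_B$ given by
$$S\to SS\mid (S)\mid [S]\mid (\,)\mid [\,]\mid \langle X,\qquad X\to \square X\mid\ \rangle$$
generates bracket expressions with comments $\langle\square\cdots\square\rangle$. We only use its word polytope, which does not depend on the conversion to normal form.

### 2.2 Linearizations and Universality

For a system $Ay\le b$ we write $s(y)=b-Ay$ for the vector of slacks. Its *size* is its number of rows. An equation counts as two rows.

**Definition 3 (Linearization).** A *linearization* of a 0/1 polytope $\Pi$ is an integer system $Ay\le b$, together with an affine map $\pi$ with integer coefficients, such that:

1. $\pi$ maps the feasible region onto $\Pi$, and every vertex of $\Pi$ is the image of a feasible integer point;
2. on the feasible region, $\pi(y)=c_0+Cs(y)$ for a nonnegative integer vector $c_0$ and a nonnegative integer matrix $C$.

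A *network linearization* is one whose system describes the unit flows from a source to a sink in an acyclic digraph.

*Remark 1.* Condition 2 holds if the system has nonnegative variables and each coordinate of $\Pi$ is a sum of them, as in Theorem 1. Both conditions hold for every integer TDI system, and hence every totally unimodular one, that an integer affine map takes onto $\Pi$. Indeed, every nonempty face of such a system contains an integer point. Moreover, the minimum of a coordinate of $\pi$ is 0 or 1, and an integer optimal dual solution provides the corresponding row of $C$.

Summing $m$ copies of a system gives the *aggregated system* $Ay\le mb$, with slacks $s^m(y)=mb-Ay$. A *restriction* is the polyhedron obtained by choosing an integer $m\ge1$ and fixing some of these slacks to integers. For a 0/1 matrix $M$ without zero columns and an integer vector $\beta$, we define the set partitioning polytope
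$$SP(M,\beta)=\{z\ge 0: Mz=\beta\}.$$

**Definition 4 (Universality).** A system is *$k$-universal* if the following holds whenever $M$ has at most $k$ ones and $SP(M,\beta)\ne\emptyset$. There are a restriction and rows $r_j$, one for each column $j$ of $M$, such that $y\mapsto(s^m_{r_j}(y))_j$ maps the restriction onto $SP(M,\beta)$, and maps its integer points onto the integer points of $SP(M,\beta)$.

Only the system's own rows may be fixed. In particular, every restriction of a network linearization is an integral polytope.

## 3 Network Linearizations of Grammar Constraints

The upper bounds follow from the classical idea of ordering a derivation so that few non-terminals are pending [10]. In [2] the same idea turns decomposable circuits into branching programs.

**Theorem 2.** *$\mathrm{Parse}_n(G)$ and $\mathrm{Word}_n(G)$ have network linearizations of size $n^{O(\log n)}$. If $G$ is not expansive, they have network linearizations of size $n^{O(1)}$.*

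*Proof.* The nodes of the network are the stacks of at most $k$ Or-nodes. The source holds only $(S_0,0,n)$ and the sink is the empty stack. An arc pops the top Or-node, chooses an And-node that expands it, and pushes the children, if any, in either order. The sum of $2(j-i)-1$ over the stack drops by one along each arc, so the network is acyclic. Its size is $n^{O(k)}$.

Every source-sink path lists the And-nodes of a parse tree, each once. We map a flow to the total flow on the arcs of each And-node, or of each position and letter. It remains to choose $k$ so that every parse tree occurs.

If the child treated first needs stack height $k_1$ and the other needs $k_2$, their parent needs $\max(1+k_1,k_2)$. Treating the shorter child first shows that $k=1+\lfloor\log n\rfloor$ suffices.

Now let $G$ be non-expansive, and let $\nu(X)$ count the non-terminals reachable from $X$, including $X$. In each production $X\to YZ$, some child does not reach $X$ and so has smaller $\nu$. Treating that child first shows by induction that height $\nu(X)\le|N|$ suffices. □

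## 4 The Universality Theorem

Our main result says that Theorem 2 is optimal, and that any substantially smaller model has lost all the structure of a flow.

**Theorem 3.**

1. *If $G$ is expansive, there is $c>0$ such that, for infinitely many $n$, every linearization of $\mathrm{Parse}_n(G)$ of size at most $n^{c\log n}$ is $n^c$-universal.*
2. *There is $c>0$ such that, for all large $n$, every linearization of $\mathrm{Word}_n(G_B)$ of size at most $n^{c\log n}$ is $n^c$-universal.*

We first prove this for a cone of tree labelings. A small model of that cone has rows in four branches of the tree that reveal little about the other branches. Many labelings then share these rows, and chains of such labelings act as wires from which we assemble the matrix $M$. Finally we locate the cone in the grammar polytopes.

### 4.1 The Tree Cone

Let $T$ be the complete 4-ary tree of height $h$, with $t=(4^{h+1}-1)/3$ vertices. Throughout, $h$ is sufficiently large. We write $T_v$ for the subtree rooted at $v$, and $[v,u]$ for the vertex set of the path from $v$ to $u$. Put
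$$D=t^{54},\qquad K=D^3 .$$

A *labeling* is a map $\varphi:T\to[K]$. Its vector $x^\varphi$ has a coordinate $x_{uw,a,a'}$ for each edge $uw$ and labels $a,a'$. This coordinate is 1 if $(\varphi(u),\varphi(w))=(a,a')$ and 0 otherwise. The *tree cone* $\mathcal T_h$ is generated by the vectors $x^\varphi$.

We write $x_{u,a}$ for the sum of those coordinates of a fixed edge at $u$ that give $u$ the label $a$. On $\mathcal T_h$ this sum does not depend on the edge.

**Definition 5 (Model).** A *model* of $\mathcal T_h$ consists of an integer system $Ay\le b$, a face $Q$ of its feasible region, and a nonnegative integer matrix $C$. We require that $Cs(y)\in\mathcal T_h$ for all $y\in Q$, and that $Q$ contains integer points $y^0$ and $y^\varphi$ with $Cs(y^0)=0$ and $Cs(y^\varphi)=x^\varphi$ for all $\varphi$.

**Theorem 4.** *The system of every model of $\mathcal T_h$ of size at most $t^h$ is $(t/2)$-universal.*

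Fix such a model and its points $y^0,y^\varphi$. For $x=Cs$ we have $x_{u,a}=\sum_r c_{u,a,r}s_r$ with nonnegative integers $c_{u,a,r}$. Call $r$ a *$u$-row* if $c_{u,a,r}>0$ for some $a$. All $u$-rows have slack zero at $y^0$.

At $y^\varphi$ the slacks are nonnegative integers and $\sum_a x_{u,a}=1$. Hence exactly one $u$-row has positive slack there. We call it the *state* $\sigma_u(\varphi)$. Its slack is 1, and its only nonzero coefficient at $u$ is $c_{u,\varphi(u),r}=1$. In particular, $\sigma_u(\varphi)$ determines $\varphi(u)$.

### 4.2 Small Models Forget Labels

For a vertex $u$ and a vertex set $I$, the *$(u,I)$-key* of $\varphi$ is the pair $(\sigma_u(\varphi),\varphi|_I)$. We choose $I$ by the maximization used to extract spread families in sunflower arguments, as in [1].

**Lemma 1.** *There are a vertex $v$, vertices $u_0,\dots,u_3$ in the subtrees of its four children, sets $I_i$ with $u_i\in I_i\subseteq[v,u_i]\setminus\{v\}$, and fixed labels outside $T_v$, with the following property.*

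*Let $\psi$ be a uniformly random labeling that extends the fixed labels. Let $\mathrm{key}_i$ denote the $(u_i,I_i)$-key, and put $p(\kappa)=\Pr[\mathrm{key}_i(\psi)=\kappa]$ and $\Omega=\bigcup_i[v,u_i]$. There is a set $B$ of such labelings with $\Pr[\psi\in B]>t^{-9}$ such that, for every $i$ and every $\kappa\in\mathrm{key}_i(B)$, we have $p(\kappa)\ge D^{-2h}$ and*
$$\Pr[\psi\in B,\ \mathrm{key}_i(\psi)=\kappa,\ \psi(w)=a]\le p(\kappa)/D\qquad\forall\, w\in\Omega\setminus I_i,\ a\in[K].\tag{1}$$

*Proof.* For $u\in T_v$, let $p_v(\varphi,u,I)$ be the probability that the $(u,I)$-key of $\varphi$ is unchanged when all labels in $T_v$ are redrawn uniformly. Put
$$f_v(\varphi,u)=\max_{I\subseteq[v,u]}p_v(\varphi,u,I)\,D^{|I|}.$$
If $v$ has height $k$, call $\varphi$ *good at $v$* if $f_v(\varphi,u)\le D^{1-k}$ for some witness $u\in T_v$. Every labeling is good at every leaf.

Consider a vertex $v$ of height $k\ge1$ with children $v_0,\dots,v_3$, and fix the labels outside $T_v$. Take the labelings that are good at all four children but not at $v$. For each of them, choose witnesses $u_i\in T_{v_i}$ and sets $I_i$ attaining the maximum in $f_v(\varphi,u_i)$. These choices divide the labelings into at most $(t2^{h+1})^4\le t^8$ classes.

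Suppose that every class, for every $v$ and all outside labels, has probability at most $t^{-9}$. Let $\varepsilon_k$ be the largest probability of not being good at a vertex of height $k$, given the outside labels. Then $\varepsilon_0=0$ and $\varepsilon_k\le4\varepsilon_{k-1}+1/t$, so $\varepsilon_h\le1/4$. Taking $I=\emptyset$, we see that every labeling that is good at the root lies in an event $\{\sigma_u=r\}$ of probability at most $D^{1-h}$. There are at most $t^{h+1}$ pairs $(u,r)$. Thus $3/4\le t^{h+1}D^{1-h}$, which is false.

Hence some class $B$ has probability greater than $t^{-9}$. We have $u_i\in I_i$, because adding $u_i$ to a set would not change the probability of the key. Let $\kappa\in\mathrm{key}_i(B)$. Since the members of $B$ are not good at $v$,
$$p(\kappa)>D^{1-k-|I_i|}\ge D^{-2h}.$$

Condition on any labels $o$ of $T_v\setminus T_{v_i}$. If some member of $B$ with key $\kappa$ agrees with $o$, its goodness at $v_i$ gives
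$$\Pr[\psi\in B,\ \mathrm{key}_i(\psi)=\kappa\mid o]\le D^{2-k-|I_i\setminus\{v\}|}\le D^2p(\kappa).$$
Otherwise the left side is zero. A vertex $w\in T_v\setminus T_{v_i}$ has label $a$ with probability $D^{-3}$, so the inequality in (1) holds for all such $w$.

If $v$ belonged to $I_i$, the key would determine $\psi(v)$. Summing that inequality for $w=v$ over all keys would give $\Pr[\psi\in B]\le1/D$. Therefore $v\notin I_i$.

Finally, let $w\in[v,u_i]\setminus I_i$. If some $\varphi\in B$ has key $\kappa$ and $\varphi(w)=a$, the choice of $I_i$ gives $p_v(\varphi,u_i,I_i\cup\{w\})\le p(\kappa)/D$. This implies (1). □

### 4.3 Wires

Fix the objects of Lemma 1. The values of $\mathrm{key}_i$ on $B$ are the keys of *kind* $i$. The *weight* of a set of labelings is its probability. The labelings with key $\kappa$ weigh at most $p(\kappa)$, and the numbers $p(\kappa)$ of one kind sum to at most 1.

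The *colors* of a labeling $\varphi$ are the pairs $(w,\varphi(w))$ with $w\in\Omega$. A key of kind $i$ determines those with $w\in I_i$, which we call its *fixed colors*. By (1), any other color occurs in weight at most $p(\kappa)/D$ among the members of $B$ with key $\kappa$.

For $i\in\{1,2,3\}$, let $H_i$ be the bipartite multigraph in which each $\varphi\in B$ is an edge between $\mathrm{key}_0(\varphi)$ and $\mathrm{key}_i(\varphi)$. Put $\alpha=t^{-10}$. The next lemma adapts the densest-subgraph construction of robust expanders used for rainbow subdivisions; see [17].

**Lemma 2.** *Every set of edges of $H_i$ of weight at least $t^{-9}/4$ contains a nonempty subset $E$, called a block, whose set $U$ of endpoints has the following properties.*

1. *The edges of $E$ at each $\kappa\in U$ weigh at least $\alpha p(\kappa)$.*
2. *Let $F$ be a set of at most $t^{13}$ colors. Any two keys in $U$ without a fixed color in $F$ are joined by a path of at most $t^{11}$ edges of $E$, none of which has a color in $F$.*

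*Proof.* Let $g(\xi)=\log(2\xi D^{2h})$ and $\Lambda=\lceil2h\log D\rceil+2=O(\log^2t)$. Then $1\le g\le\Lambda$ on $[D^{-2h},2]$. For a set $U$ of keys, let $p(U)=\sum_{\kappa\in U}p(\kappa)$, and let $e(U)$ be the weight of the given edges inside $U$. Choose a nonempty $U$ that maximizes
$$\rho=\frac{e(U)}{p(U)\,g(p(U))},$$
and let $E$ consist of the given edges inside $U$. Comparison with the set of all vertices shows that $\rho\ge t^{-9}/(8\Lambda)\ge\alpha$.

By maximality, $e(U)-e(U\setminus\{\kappa\})\ge\rho\,p(\kappa)g(p(U))\ge\alpha p(\kappa)$. This is the first property.

For nonempty $S\subseteq U$ with $p(S)\le p(U)/2$, maximality also shows that the edges of $E$ leaving $S$ weigh
$$e(U)-e(S)-e(U\setminus S)\ge\rho\,p(S)\bigl(g(p(U))-g(p(S))\bigr)\ge\alpha p(S).$$
Grow a ball $S$ from one of the two given keys, using only edges of $E$ with no color in $F$. No key in the ball has a fixed color in $F$. By (1), the excluded edges at $S$ weigh at most $t^{13}p(S)/D\le\alpha p(S)/2$.

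As long as $p(S)\le p(U)/2$, each step therefore multiplies $p(S)$ by at least $1+\alpha/2$. This cannot continue for $2\Lambda/\alpha$ steps, since $2^\Lambda D^{-2h}\ge4$. So the two balls of that radius each have more than half of $p(U)$, and they meet. The resulting path has at most $4\Lambda/\alpha\le t^{11}$ edges. □

Call a 0/1 matrix *tripartite* if it has no zero row or column, and its rows fall into classes $1,2,3$ such that each column has at most one 1 in each class.

**Lemma 3.** *Let $M$ be tripartite with at most $t$ columns. There exist*

- *a key $\kappa^*$ of kind 0 and, for each column $j$, a labeling $\varphi_j\in B$ with $\mathrm{key}_0(\varphi_j)=\kappa^*$;*
- *a key $\kappa_e$ of kind 0 for each row $e$;*
- *for each entry $M_{ej}=1$ with $e$ in class $i$, a path $W_{ej}$ in $H_i$ from $\mathrm{key}_i(\varphi_j)$ to $\kappa_e$, called a wire,*

*with the following properties. The keys $\kappa^*$, $\kappa_e$, and $\mathrm{key}_i(\varphi_j)$ for $i\ge1$ are all distinct. Call the sets $\{\varphi_j\}$ and the wires groups. The ports of $\{\varphi_j\}$ are its four keys, and the ports of a wire are its two ends. Then two groups share a color only if it is a fixed color of a common port.*

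*Proof.* In each $H_i$, remove blocks until the remaining edges weigh less than $t^{-9}/4$. The labelings that lie in a block for all three $i$ weigh at least $t^{-9}/4\ge\alpha$. Hence there is a key $\kappa^*$ of kind 0 at which they weigh at least $\alpha p(\kappa^*)$.

By the first property in Lemma 2, $\kappa^*$ meets at most $1/\alpha$ of the removed blocks of each $H_i$. So there are blocks $E_i$ of $H_i$ such that the labelings in $E_1\cap E_2\cap E_3$ with key $\kappa^*$ weigh at least $\alpha^4p(\kappa^*)=t^{-40}p(\kappa^*)$.

We now choose the objects one at a time. We mark as *used* all colors of chosen labelings and all fixed colors of chosen keys. At most $(4t+3t^{12})(4h+1)\le t^{13}$ colors are ever used. At any key $\kappa$, the labelings having a used color that is not fixed by $\kappa$ therefore weigh at most $t^{-41}p(\kappa)$.

First, choose each $\varphi_j$ in $E_1\cap E_2\cap E_3$ with key $\kappa^*$ and with no used color other than the fixed colors of $\kappa^*$.

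Second, for each row $e$ of class $i$, take any endpoint of $E_i$ of kind $i$. It fixes no color on $[v,u_0]$, so one of its edges in $E_i$ has no used color there. Let $\kappa_e$ be the other end of this edge.

All ports are now chosen. Their sets of fixed colors are nonempty and pairwise disjoint, so the listed keys are distinct.

Third, obtain each wire from Lemma 2 in $E_i$, where $F$ is the set of used colors other than the fixed colors of its two ends.

By construction, a group has a fixed color of a port only if that port is its own. A color shared by two groups was already used when the later group was chosen. It is therefore a fixed color of a port of the later group, and this port also belongs to the earlier one. □

### 4.4 Proof of Theorem 4

Let $M$ have at most $t/2$ ones, let $SP(M,\beta)\neq\emptyset$, and put $\omega=\max_e\beta_e$. Zero rows can be deleted. All coordinates of points of $SP(M,\beta)$ are at most $\omega$.

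We first make $M$ tripartite with the copying device of [7]. Replace a variable $z$ that occurs $l$ times by copies $z_1,\dots,z_l$, one per occurrence. For $i<l$, add a variable $\bar z_i$ and the equations $z_i+\bar z_i=\omega$ (class 2) and $\bar z_i+z_{i+1}=\omega$ (class 3). The original rows form class 1. Keeping only the first copies is a bijection between the two polytopes and between their integer points. We may thus assume that $M$ is tripartite with at most $t$ columns.

Apply Lemma 3, and call the labelings in its groups *chosen*. For a key $\tau$ that is an end of some wire, let $\Gamma_\tau$ be the union of the groups with port $\tau$. No color at $v$ is fixed, and a group has at most one port of each kind. Lemma 3 therefore gives:

- **(a)** Different groups use different labels at $v$.
- **(b)** If $\tau$ has kind $i$ and $w\in[v,u_i]$, no chosen labeling outside $\Gamma_\tau$ has the same label at $w$ as a member of $\Gamma_\tau$.

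*Lifting.* Given $z\in SP(M,\beta)$, assign multiplicities $\lambda_\varphi$ to the chosen labelings. The labeling $\varphi_j$ gets $z_j$. The wire $W_{ej}$ has an odd number of edges, and they get
$$\omega-z_j,\quad z_j,\quad \omega-z_j,\quad\dots,\quad\omega-z_j .$$
Fix an integer $m$ larger than $\omega$ times the number of chosen labelings, and put
$$y(z)=\sum_\varphi\lambda_\varphi y^\varphi+\Bigl(m-\sum_\varphi\lambda_\varphi\Bigr)y^0 .$$
This point satisfies $Ay\le mb$, and it is integer if $z$ is.

*The restriction.* Let $J_0$ consist of the rows with slack zero at $y^0$ and at all chosen $y^\varphi$. Let $J_1$ consist of the rows $\sigma_{u_i}(\varphi)$, where $\tau$ is a wire end of kind $i$ and $\varphi\in\Gamma_\tau$. We claim that the slacks of $y(z)$ on $J_0\cup J_1$ are integers independent of $z$. On $J_0$ they are zero.

For a row $r\in J_1$ arising from $\tau$, the slack is the total multiplicity of the chosen labelings with state $r$ at $u_i$. These have the same label at $u_i$, so by (b) they lie in $\Gamma_\tau$. We sort them by their key of kind $i$, which determines the state. The two edges of a wire at an interior key contribute $\omega$ together. The remaining contributions are at $\tau$ itself. They sum to $z_j+(\omega-z_j)=\omega$ if $\tau=\mathrm{key}_i(\varphi_j)$, and to
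$$\sum_jM_{ej}(\omega-z_j)=\omega\sum_jM_{ej}-\beta_e$$
if $\tau=\kappa_e$. This proves the claim.

Let $R$ be the restriction that fixes the slacks on $J_0\cup J_1$ to these values. It contains every $y(z)$.

*Projecting.* Let $y\in R$ and $x=Cs^m(y)$. The rows of $J_0$ are tight, so $y/m$ lies in the smallest face containing $y^0$ and the chosen $y^\varphi$. That face lies in $Q$, so $x\in\mathcal T_h$.

A positive coordinate of $x$ has a positive coefficient on some row outside $J_0$. Such a row has slack zero at $y^0$, so it has positive slack at a chosen $y^\varphi$. Hence that coordinate equals 1 in some chosen $x^\varphi$.

For a group $\Gamma$, let $\mu(\Gamma)$ be the sum of $x_{v,a}$ over the labels $a$ that $\Gamma$ uses at $v$. Let $\tau$ be a wire end of kind $i$, and let $V_w$ be the set of labels that $\Gamma_\tau$ uses at $w$. By (b), a positive coordinate $x_{ww',a,a'}$ on an edge of $[v,u_i]$ has $a\in V_w$ if and only if $a'\in V_{w'}$. Thus $\sum_{a\in V_w}x_{w,a}$ is the same for all $w\in[v,u_i]$. With (a) we obtain
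$$\sum_{\Gamma\text{ with port }\tau}\mu(\Gamma)=\sum_{a\in V_{u_i}}x_{u_i,a}=\sum_{a\in V_{u_i}}\sum_rc_{u_i,a,r}\,s^m_r(y).\tag{2}$$

Consider a row $r\notin J_0$ with $c_{u_i,a,r}>0$ for some $a\in V_{u_i}$. It has positive slack at a chosen $y^\varphi$. Then $r=\sigma_{u_i}(\varphi)$ and $\varphi(u_i)=a$, so $\varphi\in\Gamma_\tau$ and $r\in J_1$. Hence (2) is constant on $R$.

Put $z_j(y)=\mu(\{\varphi_j\})\ge0$. By (a), the only row outside $J_0$ that contributes to it is $r_j=\sigma_v(\varphi_j)$, with coefficient 1. Thus $z_j(y)=s^m_{r_j}(y)$ and $z_j(y(z))=z_j$. For each row $e$ of $M$,
$$\sum_{j:M_{ej}=1}z_j(y)=\sum_{j:M_{ej}=1}\bigl(\mu(\{\varphi_j\})+\mu(W_{ej})\bigr)-\sum_{j:M_{ej}=1}\mu(W_{ej}).$$
Each bracket is an instance of (2), and so is the last sum. The left side is therefore constant on $R$. Evaluating it at any $y(z)$ shows that it equals $\beta_e$.

So $y\mapsto(z_j(y))_j$ maps $R$ into $SP(M,\beta)$, and maps integer points to integer points. The lifting $y(z)$ shows that both maps are onto. □

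### 4.5 The Tree Cone in Grammar Polytopes

We say that a 0/1 polytope *contains* $\mathcal T_h$ if deleting coordinates maps one of its faces onto the convex hull of $0$ and the vectors $x^\varphi$.

**Lemma 4.** *If $G$ is expansive, $\mathrm{Parse}_n(G)$ contains $\mathcal T_h$ for some $n=\Theta(tK)$.*

*Proof.* Let $X$ derive two copies of itself. Since $G$ is reduced, there are partial parse trees $\tau_3$ and $\tau_4$ with root $X$ whose leaves are letters, except for three and four *holes* labeled $X$. There is also such a tree with root $S_0$ and one hole. Moreover, $X$ derives words of all lengths $\ell_0+jd$, $j\ge0$, for some $\ell_0,d\ge1$.

*The skeleton.* Give the root of $T$ an extra incoming edge. Use a copy of $\tau_4$ for each vertex and a copy of $\tau_3$ for each edge. The holes of a vertex receive its four outgoing edges, and the middle hole of an edge receives its lower vertex. The extra edge goes into the hole of the tree with root $S_0$. The holes that remain are called *fillers*. They are the outer holes of all edges and all holes of the leaves of $T$.

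The fillers divide the letters of the skeleton into *gaps*, possibly empty, whose lengths are at most a constant $\gamma$. Except for the first and last gap, each contains exactly one of the five letter stretches of some vertex $u$. We say that $u$ *owns* this gap and its cut points.

Choose a constant multiple $\Delta>\gamma$ of $d$, and a length $\ell=\Theta(K)$ with $\ell\equiv\ell_0\pmod d$ and $\ell\ge\ell_0+10K\Delta$. Giving all fillers length $\ell$ defines $n$ and a base position for every cut point of a gap.

Let $\varphi$ be a labeling or the zero map. Shift every gap owned by $u$ to the right by $\Delta\varphi(u)$. Each filler length changes by a multiple of $d$ of absolute value at most $K\Delta$. So the skeleton extends to a parse tree $\theta_\varphi$ of a word of length $n$.

Call a node of $\theta_\varphi$ *large* if it has at least two fillers below it. Large nodes span at least $2(\ell-K\Delta)$ letters. All other nodes span at most $\ell+K\Delta+2\gamma$ letters, which is fewer. A shifted cut point determines both its base position and its shift, since $K\Delta<\ell$ and $\gamma<\Delta$. Distinct nodes of a parse tree have distinct spans. Hence the span of a large node determines its place in the skeleton and the shifts of its ends.

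*The face.* Set to zero all And-nodes that occur in no $\theta_\varphi$, and take a parse tree in this face. By induction from the root, its large nodes follow the skeleton. The three cut points of each of their And-nodes are shifted as in some single $\theta_\varphi$. In particular, those with the same owner have the same shift.

We claim that all cut points of large nodes owned by one vertex have the same shift. Within the copy of $\tau_4$ for $u$, every end and every split point is owned by $u$.

Within the copy of $\tau_3$ for an edge $uw$, the large nodes form the path to the middle hole. Along this path each split point replaces one end. It has the same owner as that end, except at the two steps where an end jumps over a filler. At the first jump, both ends are owned by $u$ (by nobody, for the extra edge) and the split point is owned by $w$. At the second jump, the other end is already owned by $w$.

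So the shift of $w$ is introduced once, at the first jump, and is copied everywhere else. This proves the claim. The first jump of an edge $uw$ of $T$ records the shifts of both $u$ and $w$, and these are both zero or both positive.

The tree thus defines either the zero map or a labeling. Let $x_{uw,a,a'}$ be the And-node of the first jump with shifts $\Delta a$ and $\Delta a'$, and delete all other coordinates. The tree maps to $0$ or to some $x^\varphi$, and the trees $\theta_\varphi$ attain all these values. □

The construction for words follows the idea of Greibach's hardest language [11]: the domains offer a list of stack operations to choose from.

**Lemma 5.** *$\mathrm{Word}_n(G_B)$ contains $\mathcal T_h$ for all $n\ge t^3K^3$.*

*Proof.* We use a start token, tokens $(u,a)$ for the vertices, and tokens $(uw,a)$ for the edges, where $a\in[K]$. Number the tokens from 1. To *push* token $k$, write one opening square bracket followed by $k$ opening round brackets. To *pop* it, write $k$ closing round brackets followed by one closing square bracket. A concatenation of such strings is balanced exactly when it is a legal sequence of stack operations from the empty stack to the empty stack.

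Write a push of the start token, followed by these *segments*:

- For the start: one segment that only pops the start token, and for each $a$ one that pops it and pushes $(\mathrm{root},a)$.
- For a vertex $u$ and each $a$: pop $(u,a)$, then push $(uw,a)$ for all children $w$, from last to first.
- For an edge $uw$ and all $a,a'$: pop $(uw,a)$, then push $(w,a')$.

The start segments come first. The vertices and edges follow in depth-first order. The total length is $O(t^2K^3)$, and we pad it to $n$ with one comment.

Define a face by restricting domains. The initial push and the padding are fixed. Each position of a segment holds either its bracket or one comment symbol: $\langle$ at the first position, $\rangle$ at the last, and $\square$ in between. In a word of the language, each segment is then either intact or entirely a comment.

Every pushed token must be popped by an intact segment, and every intact segment pops one token. Exactly one start segment is therefore intact. If it pushes nothing, no other segment is intact. Otherwise, by induction down $T$, each vertex and each edge has exactly one intact segment, and their labels agree. Conversely, the depth-first order makes every such choice balanced.

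Let $x_{uw,a,a'}$ be the coordinate of the first bracket of the corresponding edge segment, and delete all other coordinates. □

*Proof of Theorem 3.* If $\Pi$ contains $\mathcal T_h$, every linearization of $\Pi$ gives a model of $\mathcal T_h$ with the same system. We take for $Q$ the preimage of the face, and we keep the rows of $C$ for the retained coordinates. Their constant terms are zero, because these coordinates vanish at some vertex. By Theorem 4, the system is $(t/2)$-universal if its size is at most $t^h$.

For the first part, take the values of $n$ given by Lemma 4. For the second, take the largest $h$ allowed by Lemma 5. In both cases $t=n^{\Theta(1)}$ and $h=\Theta(\log n)$. □

## 5 Implications for Shift Scheduling Models

In [5], the grammar models of $m$ identical employees are summed into one aggregated system. Fixing a variable of this system prescribes how many employees make the decision that the variable represents.

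For a non-expansive grammar, Theorem 2 gives a polynomial model that remains integral under all such prescriptions. For an expansive grammar and the lengths in Theorem 3, the opposite holds for every linearization of the parse trees of size at most $n^{c\log n}$. Prescribing slacks already produces Dantzig's model [6], with demands met exactly, for an arbitrary shift matrix with up to $n^c$ ones. This happens before any demand constraint has been added.

The following corollary quantifies the loss of integrality.

**Corollary 1.** *Let $Ay\le b$ be $k$-universal, and let $q\ge2$ be an integer with $8(1+\log q)\le k$. Some nonempty restriction contains no rational point whose least common denominator is not a multiple of $q$. Moreover, $A$ has a nonzero minor divisible by $q$.*

*In particular, for the polytopes and lengths of Theorem 3, every linearization of size at most $n^{c\log n}$ has a minor of absolute value $2^{n^{\Omega(1)}}$. The smallest totally unimodular system with integer right-hand side and an integer affine map onto such a polytope has size $n^{\Theta(\log n)}$.*

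*Proof.* Let $l=\lfloor\log q\rfloor$, and let $q=\sum_{i=0}^l q_i2^i$ be the binary expansion. Consider the equations
$$z_i+\bar z_i=1,\quad z'_i+\bar z_i=1\quad(0\le i\le l),$$
$$z_i+z_i'+\bar z_{i+1}=1\quad(0\le i<l),\qquad\sum_iq_iz_i=1.$$
Their matrix has at most $8(l+1)$ ones. Their only solution has $z_i=z'_i=2^i/q$, and it is nonnegative. By universality, some slack equals $1/q$ throughout a nonempty restriction. This proves the claim on denominators.

A minimal face of this restriction is defined by linearly independent rows of $A$ with integer right-hand sides. By Cramer's rule, it contains a point whose least common denominator divides a nonzero minor of $A$. So $q$ divides that minor. The remaining statements follow from Theorems 2 and 3 and Remark 1. □

The bound covers capacitated network flows with an integer projection. It also extends to polymatroid intersection, even though such models may have exponentially many inequalities.

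**Corollary 2.** *Let $\Pi$ be one of the polytopes of Theorem 3, at the lengths used in its proof. If an affine map with integer coefficients takes the intersection of two integral base polytopes in $\mathbb R^d$ onto $\Pi$, then $d\ge n^{\Omega(\log n)}$.*

*Proof.* We use two facts from [9]. The intersection of two integral base polytopes is integral. The cone of feasible directions of a base polytope at any of its points is generated by differences of unit vectors.

Let $\Pi'$ be the face by which $\Pi$ contains $\mathcal T_h$. Let $p^0$ be a vertex of $\Pi'$ whose retained coordinates vanish, and let $y^0$ be an integer preimage of $p^0$ under the given map $\pi$. The generators of the two cones at $y^0$ are the columns of node-arc incidence matrices $\partial_1$ and $\partial_2$. The system
$$\partial_1f^1=\partial_2f^2,\qquad f^1,f^2\ge0$$
is totally unimodular and has at most $4d^2$ rows. The map $(f^1,f^2)\mapsto\pi(y^0+\partial_1f^1)$ takes it onto $p^0+\mathrm{cone}(\Pi-p^0)$. By integrality of the intersection and total unimodularity, every vertex of $\Pi$ has an integer preimage.

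Let $Q$ be the preimage of the face $p^0+\mathrm{cone}(\Pi'-p^0)$. On $Q$ the retained coordinates form a vector of $\mathcal T_h$. On the whole feasible region they are integer linear functions with minimum zero. As in Remark 1, they are nonnegative integer combinations of slacks.

We thus have a totally unimodular model of $\mathcal T_h$. Theorem 4 and Corollary 1 with $q=2$ give $4d^2>t^h$. □

## 6 Conclusion

The cubic grammar model of [4, 15] is integral for a single word. For expansive grammars, no polynomial linearization of the parse trees keeps this property under aggregation and fixing. Below size $n^{c\log n}$, and for infinitely many $n$, every linearization contains all small set partitioning problems. At size $n^{O(\log n)}$ a network flow suffices, and for non-expansive grammars a polynomial one does.

The results have three limits. The constant $c$ is very small, so they are asymptotic. The proofs need the integrality conditions of Definition 3, and we do not know whether projections with fractional coefficients can help. Finally, the dichotomy concerns parse trees. For words, expansiveness is necessary for the lower bound but not sufficient, as $S\to SS\mid a$ shows. It remains open which context-free languages have polynomial network linearizations of their word polytopes.
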